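\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\opt{{\sf OPT}}
\def\bne{{\sf BNE}}

\begin{document}

\title{On Approximating the Best Nash Equilibrium in Bin Packing Games with and without Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the best pure Nash equilibrium of a bin packing game can be approximated. Our main result concerns the classical game, which has no color constraints and shares the cost of a bin in proportion to the sizes of its items. We show that every packing of $n$ items into $k$ bins can be turned into an exact Nash equilibrium with at most $k$ bins in quasi-polynomial time $n^{O(\log k)}$. The time is polynomial when a constant fraction of the total capacity is unused. This gives an asymptotic approximation scheme for the best equilibrium: an equilibrium with $(1+\epsilon)\opt+O(\log^2\opt)$ bins can be computed in time $n^{O(\log(1/\epsilon))}$, and one with $\opt+O(\log^2\opt)$ bins in quasi-polynomial time.
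We then show that no such scheme exists for colorful games unless ${\sf P}={\sf NP}$. Under both the proportional and the egalitarian cost function, the best equilibrium is NP-hard to approximate within $3-\epsilon$ with two colors, which matches the price of anarchy, and within $n/75$ with three colors.
\end{abstract}

\section{Introduction}
Bin packing asks for a partition of $n$ items with sizes in $(0,1]$ into as few unit capacity bins as possible. Although NP-hard, it can be approximated very well: it has an asymptotic approximation scheme \cite{FL81}, and even a polynomial time algorithm which exceeds the optimum $\opt$ by only $O(\log^2\opt)$ bins \cite{KK82}.

In the bin packing game of Bil\`o \cite{B06}, every item belongs to a selfish player, and a packing lasts only if it is a pure Nash equilibrium. The game uses the {\em proportional} cost function, which divides the unit cost of a bin in proportion to the sizes of its items. Improving deviations converge and never open a bin, so some optimal packing is an equilibrium. This argument gives no efficient algorithm. Finding the best equilibrium is NP-hard, and the known bounds on the number of deviations are exponential in the input length. The {\em egalitarian} cost function, which divides the cost equally, is easier in this respect: deviations converge quickly, so any bin packing algorithm can be made to output an equilibrium \cite{MDHTYZ13,DE12}.

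Bil\`o, Cellinese, Melideo and Monaco \cite{BCMM17} introduced {\em colorful} bin packing games, in which two items of the same color may not be adjacent in a bin. Under both cost functions, they proved that equilibria exist, and that the prices of anarchy and stability are $3$ for two colors ({\em black and white} games) and unbounded for three. These results compare equilibria with the social optimum. They do not settle the question faced by anyone who has to propose a stable packing: can one compute an equilibrium which is almost as good as the best equilibrium of the given game? As far as we know, under the proportional cost function this was open even for {\em colorless} games, that is, for the original games of \cite{B06}.

\noindent{\bf Our Contribution.}
We show that the answer is positive without colors and, unless ${\sf P}={\sf NP}$, negative with them.

For colorless games under the proportional cost function, we give an algorithm which turns any packing with $k$ bins into an exact Nash equilibrium with at most $k$ bins (Theorem \ref{thm:main}). It runs in time $n^{O(\log k)}$. It runs in polynomial time if either the average unused capacity of a bin or the smallest size is bounded below by a positive constant. Hence, up to quasi-polynomial time, approximating the best equilibrium is no harder than approximating bin packing. By adding a few empty bins, we obtain an asymptotic polynomial time approximation scheme (Corollary \ref{cor:scheme}).

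The algorithm inserts the small items into a packing of the large ones so that the bins it touches are stable among themselves. If the result is not an equilibrium, it finds a way to enlarge one of the largest gaps left by the large items. The increase may be exponentially small. We overcome this by showing that polynomially many such increases of one gap can be converted into an increase by a whole item, and that only logarithmically many gaps need to be followed at a time. The algorithm is centralized: not all of its moves are improving deviations.

For colorful games, we prove two lower bounds, each valid under both cost functions. With three colors, it is NP-hard to distinguish games having an equilibrium with $3$ bins from games in which all equilibria have more than $n/25$ bins (Theorem \ref{thm:three}). With two colors, it is NP-hard to approximate the best equilibrium within $3-\epsilon$, even asymptotically (Theorem \ref{thm:two}), whereas every equilibrium is a $3$-approximation \cite{BCMM17}.

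Two questions remain open. We do not know whether the time in Theorem \ref{thm:main} can always be made polynomial. Nor do we know whether, in colorful games under the proportional cost function, an arbitrary equilibrium can be found in polynomial time.

\noindent{\bf Related Work.}
The closest earlier result is due to Yu and Zhang \cite{YZ08}, who compute some equilibrium of a colorless game with proportional costs in polynomial time. Epstein and Kleiman \cite{EK11} showed that the asymptotic price of anarchy of these games lies between $1.6416$ and $1.6428$. We know of no earlier polynomial or quasi-polynomial algorithm whose equilibria have asymptotic ratio arbitrarily close to $1$. For colorless games with egalitarian costs, convergence takes $O(n^2)$ steps \cite{MDHTYZ13}, and in fact $\Theta(n^{3/2})$ in the worst case \cite{DE18}. Wang and Zhang \cite{WZ22} designed a different cost sharing rule, under which Best Fit Decreasing returns an equilibrium, of asymptotic ratio $11/9$. For colorful games, an equilibrium can be computed in polynomial time under egalitarian costs, and in pseudo-polynomial time under proportional costs if the number of colors is constant \cite{BCMM17}.

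Turning a solution into an equilibrium which is no worse is known as {\em Nashification}. It can be done in polynomial time for load balancing on related machines \cite{FGLMR03} and for selfish bin covering \cite{CY11}, and in both cases it yields an approximation scheme for the best equilibrium. We follow this plan. Setting small items aside is standard in bin packing \cite{FL81}, and building an equilibrium by inserting items in decreasing order of size goes back to \cite{FKKMS02}. Our hardness proofs add a {\sf Partition} gadget to variants of the instances used in \cite{BCMM17} to bound the price of stability.

\section{Model and Preliminaries}
We use the model of \cite{BCMM17}, with positive sizes. A game $G$ has $n$ items, and each item $x$ has a color and a rational size $s(x)\in(0,1]$. We identify a bin with its content, write $s(B)$ for the total size of a set $B$, and write $s_{\min}$ for the smallest size. A strategy profile packs the items into bins of capacity $1$ and orders each bin from bottom to top. A bin is {\em open} if it is nonempty.

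An item adjacent to an item of the same color is {\em misplaced} and has infinite cost. Any other item $x$ in a bin $B$ pays $1/|B|$ under the egalitarian cost function and $s(x)/s(B)$ under the proportional one. An item deviates by going on top of another bin in which it fits. A profile is a {\em Nash equilibrium} if no item can lower its cost in this way. Every game has an equilibrium, and no equilibrium has a misplaced item \cite{BCMM17}. A set $B$ can be ordered without misplaced items if and only if no color occurs in it more than $\lceil|B|/2\rceil$ times.

We denote by $\opt(G)$ the least number of open bins in a profile without misplaced items, and by $\bne(G)$ the least number of open bins in a Nash equilibrium. Running times omit a factor polynomial in the input length.

A game is {\em colorless} if no two items have the same color. The order within a bin is then irrelevant. The {\em gap} of a bin $B$ is $g(B)=1-s(B)$. A {\em move} takes an item $x$ from a bin $A$ to a bin $B\neq A$ with $s(x)\leq g(B)$. In a colorless game with proportional costs, the move is {\em improving} if and only if
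\begin{equation}\label{eq:imp}
g(A)+s(x)>g(B),
\end{equation}
that is, if the new gap of $A$ exceeds the old gap of $B$. A move to an empty bin is never improving.

For $\theta>0$, let $g_\theta(B)$ be the gap that $B$ would have after losing all of its items of size at most $\theta$.

\begin{fact}\label{fact:frozen}
If $g_\theta(B)\leq\theta$ for all bins $B$ of a set $\cal S$, then no sequence of moves within $\cal S$ changes any of the values $g_\theta(B)$.
\end{fact}

Indeed, all gaps in $\cal S$ remain at most $\theta$, so only items of size at most $\theta$ can move.

\section{Computation of Efficient Nash Equilibria in Colorless Games}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a colorless game under the proportional cost function, and let a packing of its items into $k\leq 2n$ bins, some possibly empty, be given. Let $\eta$ be the average gap of these bins and let
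$$\lambda=\min\{k,\;1/\eta,\;1/s_{\min}\},$$
where $1/0=\infty$. Then a Nash equilibrium with at most $k$ open bins can be computed in time $n^{O(1+\log\lambda)}$.
\end{theorem}

We only ever use the $k$ given bins. We begin with a counting lemma, then treat the small items, and finally the large ones.

A {\em relay} of length $r$ consists of bins $H_0,\ldots,H_r$, with $H_{j+1}\neq H_j$, and steps $0,\ldots,r-1$. Step $j$ either moves one item from $H_{j+1}$ to $H_j$ or changes nothing. The gap of $H_{j+1}$ after step $j$ must exceed the gap of $H_j$ before it.

\begin{lemma}\label{lem:relay}
Every relay has length less than $k(n+1)$.
\end{lemma}
\begin{IEEEproof}
Let $a_j$ be the gap of $H_j$ after $j$ steps, so that $a_0<\cdots<a_r$. Let $\pi_j$ be the size of the item moved in step $j$, or $0$ if there is none. Let $\rho_j\in\{0,\ldots,n\}$ be the number of items of size at most $\pi_j$.

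Suppose that $i<j$ are consecutive occurrences of the same bin. Between them, this bin changes only in steps $i$ and $j-1$, so $a_j=a_i-\pi_i+\pi_{j-1}$. Hence $\pi_{j-1}>\pi_i$, and therefore $\rho_{j-1}-\rho_i\geq 1$. There are at least $r+1-k$ such pairs. Add up their inequalities. Each $\rho_i$ appears at most once with a plus sign. It also appears with a minus sign, unless $i$ is the last occurrence of its bin. The sum is thus at most $kn$, and $r+1-k\leq kn$.
\end{IEEEproof}

\smallskip
\noindent{\bf Small items.}
Let $\Gamma$ denote the sum of the gaps of the $k$ bins. As long as there is a packed item and the smallest one has size at most $\Gamma/k$, take it out and update $\Gamma$. The items taken out are {\em small} and the others are {\em large}. With the final value of $\Gamma$, put $\mu=\max\{\Gamma/k,s_{\min}\}$. List the small items as $y_1,\ldots,y_p$ in reverse order of removal, and put $t_0=\mu$ and $t_h=s(y_h)$.

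\begin{fact}\label{fact:small}
(i) Large items have size at least $\mu$, and $t_0\geq t_1\geq\cdots\geq t_p$.
(ii) In every packing of the large items, all gaps are at most $\lambda\mu$.
(iii) In every packing of the large items and $y_1,\ldots,y_{h-1}$, some gap is at least $t_h$.
\end{fact}

Part (i) holds because $\Gamma$ only grows. For (ii), a gap is at most $\Gamma\leq k\mu$, and it is at most $1$, while $\mu\geq\max\{\eta,s_{\min}\}$. For (iii), the gaps add up to at least $kt_h$.

From now on, $g$ and $g_\theta$ take {\em only the large items} into account. We write $\tilde g(B)\leq g(B)$ for the true gap of $B$.

Algorithm \ref{alg:fill} reinserts the small items. It receives a packing of the large items and a list of {\em held} bins, each with gap at least $\mu$. The other bins must have gap less than $\mu$, and they form the initial set $W$. At any moment, the bins of $W$ are ordered by increasing $\tilde g$, with ties broken by a fixed numbering.

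\begin{algorithm}[h]
\caption{{\sf Fill}}\label{alg:fill}
\begin{algorithmic}[1]
\For{$h=1,\ldots,p$}
\If{no bin $B\in W$ has $\tilde g(B)\geq t_h$}
\State transfer the last held bin from the list to $W$
\EndIf
\State $H\leftarrow$ the first bin $B\in W$ with $\tilde g(B)\geq t_h$
\State pack $y_h$ into $H$
\While{an item $x$ in a bin $A\in W$ has an improving move to $H$, with respect to $\tilde g$,}
\State move $x$ to $H$, and set $H\leftarrow A$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

By Fact \ref{fact:small}(iii), a held bin exists whenever one is needed.

\begin{lemma}\label{lem:fill}
{\sf Fill} runs in polynomial time. When it ends, there is no improving move between two bins of $W$.
\end{lemma}
\begin{IEEEproof}
Each run of the inner loop is a relay, so Lemma \ref{lem:relay} gives the time bound.

Call iteration $h$ of the outer loop {\em round $h$}. Let $P_h$ be the packing of $W$ at its end, and let $P_0$ be the initial one. A bin of $W$ is {\em idle} in round $h$ if, just before $y_h$ is packed, it has true gap at least $t_h$ but is not the first such bin. No bin is idle in round $0$. We prove by induction on $h$ that:
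\begin{itemize}
\item[(a)] $P_h$ admits no improving move;
\item[(b)] in $P_h$, the bins which are not idle in round $h$ precede those which are, and at most one of the former has true gap at least $t_h$.
\end{itemize}
Both hold for $h=0$, since all gaps in $W$ are less than $\mu$.

Let $h\geq1$ and let $C$ be idle in round $h$. Let $f<h$ be the last round in which $C$ belonged to $W$ and was not idle. It exists because a bin is not idle in the round in which it joins $W$. No bin joins $W$ in rounds $f+1,\ldots,h$, as $C$ is idle in them. Let $\cal Z$ be the set of bins preceding $C$ in $P_f$. By (b), they were not idle in round $f$, and their true gaps in $P_f$ are less than $t_f$. Call the items of $P_f$ {\em old} and the later ones {\em new}. Old items have size at least $t_f$.

We claim that in rounds $f+1,\ldots,h$ the bin $H$ always belongs to $\cal Z$ and only new items move. As long as this is so, the bins outside $\cal Z$ are unchanged and the bins of $\cal Z$ keep their old items. Thus the bins preceding $C$ are exactly those of $\cal Z$, and their true gaps are less than $t_f$. An insertion uses a bin preceding $C$, because $C$ is idle. An item which moves to $H\in\cal Z$ is smaller than $t_f$, so it is new and comes from a bin of $\cal Z$. This proves the claim.

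It follows that $C$ is unchanged and that no item has an improving move to $C$ in $P_h$. For an old item this is due to (a) for $P_f$, since its bin is at least as full as it was then. For a new item $x$ in a bin $A\in\cal Z$, the number $\tilde g(A)+s(x)$ is at most the true gap of $A$ in $P_f$, hence at most $\tilde g(C)$.

The claim also gives the first half of (b), and shows that all moves of round $h$ take place between bins which are not idle. When $y_h$ is packed, all of these except $H$ have true gap less than $t_h$. An improving move from $A$ to $H$ leaves $H$ with a smaller true gap than $A$ had, so this property persists. This completes (b). Finally, all packed items have size at least $t_h$. The target of a move in $P_h$ is therefore an idle bin or $H$, and in neither case is the move improving. This gives (a).
\end{IEEEproof}

\smallskip
\noindent{\bf Levels.}
We now look for a packing of the large items on which {\sf Fill} ends in an equilibrium. Until Lemma \ref{lem:end}, ``item'' means large item, unless we say otherwise.

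We keep a stack of {\em levels} $1,\ldots,d$. Level $i$ owns a set ${\cal B}_i$ of bins. One of them, $H_i$, is its {\em hole}, and the others form the set ${\cal I}_i$ of its {\em inner} bins. Let ${\cal I}_0$ be the set of all $k$ bins. Level $i$ is created with ${\cal B}_i={\cal I}_{i-1}$. It may later {\em retire} its hole, which then leaves ${\cal B}_i$.

The list of held bins consists of the bins retired by level $1$, in order of retirement, then $H_1$, then the bins retired by level $2$, then $H_2$, and so on up to $H_d$. The remaining bins are those of ${\cal I}_d$, and we regard them as coming after all held bins. Thus the bins {\em after} $H_i$ are exactly those of ${\cal I}_i$. When a level is popped, its bins leave the list.

Each level also stores a {\em base} $\beta$, a {\em threshold} $u$, and a {\em witness} $(X,Q)$. Here $X$ is a bin and $Q$ is a content which $X$ had while it was the hole. We drop the index of the level when it is clear. We shall maintain the following invariants.
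\begin{itemize}
\item[(A)] $g(H)\geq\beta\geq\mu$, all items of $H$ have size at least $u$, and all inner bins have gap at most $g(H)$.
\item[(B)] All inner bins have gap less than $u$.
\item[(C)] $Q\subseteq X$, with equality if $X=H$. Moreover, $\beta\leq 1-s(Q)\leq g(H)$, and $u$ is the smallest size in $Q$ (or $\infty$ if $Q=\emptyset$).
\item[(D)] If $D$ is a held retired bin and $\theta=g(D)$, then $\theta\geq\mu$, and $g_\theta(B)\leq\theta$ for $B=D$ and for every $B$ after $D$.
\end{itemize}

Four procedures act on a level $i$. They perform their moves one at a time.

\smallskip
\noindent{\sf Reset}$(i)$: Let $H$ be a bin of ${\cal B}_i$ with the largest gap. Set $\beta=g(H)$ and $X=H$, let $Q$ be the content of $H$, and let $u$ be the smallest size in $Q$. Call {\sf Check}$(i)$.

\smallskip
\noindent{\sf Switch}$(i,A)$: Make $A$ the hole. If $A$ contains an item of size at most $u$, {\em renew} the witness: set $X=A$, let $Q$ be its content, and let $u$ be the smallest size in $Q$. Then call {\sf Reset}$(i)$ if $g(A)\geq\beta+\mu$, and {\sf Check}$(i)$ otherwise.

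\smallskip
\noindent{\sf Check}$(i)$: If (B) holds, do nothing. Otherwise, let $R$ be an inner bin with $g(R)\geq u$ and let $y\in Q$ have size $u$. Move all items of $X\setminus Q$ to $H$. Move $y$ to $R$ if $R\neq X$, and to $H$ if $R=X$. Call {\sf Reset}$(i)$.

\smallskip
\noindent{\sf Merge}$(i)$: This is {\em applicable} if $i\geq2$, $i+5\leq d$ and $g(H_{i-1})\leq 2g(H_{i+5})$. Put $t=g(H_{i+5})$ and $\theta=g(H_i)$. Record the bins $H_{i+1},\ldots,H_{i+5}$ and pop all levels above $i$. Let $L\in{\cal B}_i$ maximize $g_\theta(L)$. If $g_\theta(L)\leq\theta$, retire $H_i$. Otherwise, {\em clear} $L$ as follows.
\begin{enumerate}
\item If $L\neq H_i$ and $L$ has an item with size in $(t,\theta]$, move one such item to $H_i$.
\item If $L$ still has such an item, move one to $H_{i-1}$.
\item Take four recorded bins other than $L$. Move the items of size at most $t$ from $L$ into them, passing to the next bin whenever an item does not fit.
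\end{enumerate}
In both cases, call {\sf Reset}$(i)$ at the end.

\smallskip
Algorithm \ref{alg:main} combines these procedures. It is subject to the interrupt rule stated next.

\begin{algorithm}[h]
\caption{It takes as input a packing of the large items}\label{alg:main}
\begin{algorithmic}[1]
\State $d\leftarrow0$
\Loop
\If{{\sf Merge}$(i)$ is applicable for some $i$}
\State {\sf Merge}$(i)$
\ElsIf{some bin of ${\cal I}_d$ has gap at least $\mu$}
\State $d\leftarrow d+1$; create level $d$; {\sf Reset}$(d)$
\Else
\State {\sf Fill}
\If{the packing is a Nash equilibrium}
\State \Return it
\EndIf
\State find an improving move; by Lemma \ref{lem:end}, its target is a hole $H_i$
\State pop all levels above $i$ and perform the move\label{line:last}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\smallskip
\noindent{\bf Interrupts.}
While a procedure acts on level $i$, the levels $1,\ldots,i-1$ are {\em watching}. During {\sf Fill} and in line \ref{line:last}, all levels of the stack are watching. When {\sf Fill} transfers a hole to $W$, its level is popped. In this one case, the bins retired by that level stay on the list until {\sf Fill} transfers them, an interrupt occurs, or line \ref{line:last} is reached.

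Suppose that a large item has just moved out of a bin $A$. A watching level is {\em disturbed} if
\begin{itemize}
\item[(1)] $g(A)$ now exceeds the gap which the hole of the level had before the move, or
\item[(2)] this is not the case, but $g(A)\geq u$.
\end{itemize}
If some level is disturbed, let $i$ be the lowest one. We then abandon whatever is running, take all small items out, and pop all levels above $i$. We call {\sf Switch}$(i,A)$ in case (1) and {\sf Check}$(i)$ in case (2). This call may itself be interrupted by a lower level. Afterwards, a new iteration of the main loop starts.

A move of a large item is {\em legal} if, for each watching level, it either goes between two inner bins, or goes from an inner bin to the hole and satisfies (\ref{eq:imp}). A move of the second kind always disturbs that level, by case (1). All moves of large items in {\sf Fill} are legal, because $W\subseteq{\cal I}_j$ as long as $H_j$ is held.

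The next three lemmas assume the invariants, which are then established in Lemma \ref{lem:inv}.

\begin{lemma}\label{lem:check}
Suppose that level $i$ satisfies (A) and (C), but not (B), when {\sf Check}$(i)$ is called. Then its moves fit and are legal. If it is not interrupted, they leave $X$ with gap at least $\beta+\mu$.
\end{lemma}
\begin{IEEEproof}
If $X=H$, then $X\setminus Q=\emptyset$ and $R\neq X$, so the only move takes $y$ to $R$. Otherwise,
$$s(X\setminus Q)=1-s(Q)-g(X)\leq g(H)-g(X).$$
These items thus fit into $H$, and they leave there at least the former gap of $X$. If $R=X$, that gap is at least $u$. So $y$ fits in every case. In the end $X$ has gap $1-s(Q)+u\geq\beta+\mu$. All moves are within ${\cal B}_i$, which is contained in ${\cal I}_j$ for every $j<i$.
\end{IEEEproof}

\begin{lemma}\label{lem:merge}
Suppose that all levels satisfy (A) when {\sf Merge}$(i)$ is called. Then its moves fit and are legal. If it clears $L$ and is not interrupted, then $L$ ends with gap $g_\theta(L)>\theta$, and this is the largest value of $g_\theta$ on ${\cal B}_i$.
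\end{lemma}
\begin{IEEEproof}
By (A), the gaps of the holes do not increase along the stack. Hence $t\leq\theta\leq g(H_{i-1})\leq2t$, and the recorded bins have gap at least $t$. The moves of steps 1 and 2 therefore fit.

Suppose that step 2 makes a move. If $L\neq H_i$, then $L$ has lost two items larger than $t$. If $L=H_i$, it had gap $\theta\geq t$ and has lost one. In both cases its gap now exceeds $2t$. So the move satisfies (\ref{eq:imp}), is legal, and causes an interrupt. All other moves are within ${\cal B}_i$.

In step 3, the first item offered to a bin always fits. The items put into the first bin, together with the first item put into the second, have total size more than $t$. The same holds for the third and the fourth bin. Thus, once the fourth bin receives an item, the gap of $L$ exceeds $2t$ and level $i-1$ is disturbed. So step 3 does not run out of bins.

If there is no interrupt, $L$ loses all of its items of size at most $\theta$. No larger item moves, so no value of $g_\theta$ changes.
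\end{IEEEproof}

\begin{lemma}\label{lem:end}
Suppose that {\sf Fill} ends without an interrupt, that the levels of the stack satisfy (A) and (B), and that (D) holds. Then every improving move takes a large item from a bin of ${\cal I}_i$ to $H_i$, for some level $i$ of the stack, and it satisfies (\ref{eq:imp}) with respect to $g$.
\end{lemma}
\begin{IEEEproof}
Let an item $x$, large or small, have an improving move from $A$ to $B$. By Lemma \ref{lem:fill}, at least one of the two bins is held. Let $C$ be the one which comes first in the list. The other one is after $C$, and $C$ contains no small item.

Suppose that $C$ is retired, and let $\theta=g(C)$. If $A=C$, then (D) gives $s(x)>\theta\geq g(B)$, so $x$ does not fit. If $B=C$, then $s(x)\leq\theta$, so $\tilde g(A)+s(x)\leq g_\theta(A)\leq\theta$ and the move is not improving.

Hence $C$ is a hole $H_i$. If $A=C$, then $s(x)\geq u>g(B)$, so $x$ does not fit. Thus $B=C$. If $x$ were small, we would have $\tilde g(A)+s(x)\leq g(A)\leq g(C)$. So $x$ is large, and $g(A)+s(x)\geq\tilde g(A)+s(x)>g(C)$.
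\end{IEEEproof}

\begin{lemma}\label{lem:inv}
All moves of large items are legal, and (D) always holds. Invariants (A) and (C) hold for level $i$ whenever {\sf Check}$(i)$ is called. Invariants (A), (B) and (C) hold for all levels at the start of an iteration of the main loop, and for every watching level until it is disturbed.
\end{lemma}
\begin{IEEEproof}
We use induction along the execution. Legality follows from Lemmas \ref{lem:check}--\ref{lem:end}.

Invariant (D) holds when a bin $D$ is retired, by the test in {\sf Merge}. While $D$ is held, the set of bins after it is fixed. Every move is between two of these bins, except possibly for a move to a hole preceding $D$, upon which $D$ leaves the list. So Fact \ref{fact:frozen} preserves (D).

Now fix a level. {\sf Reset} establishes (A) and (C). Here $\beta\geq\mu$ holds at the creation of the level by the test in the main loop, and after a retirement thanks to the recorded bins. In all other cases $\beta$ increases. {\sf Check} either finds that (B) holds, or calls {\sf Reset}, or is interrupted, in which case the level is popped.

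While the level is watching, (B) and legality imply the following.
\begin{itemize}
\item[$(*)$] An item of size at least $u$ moves only from an inner bin to the hole, and its source then becomes the hole. The content of the hole changes only in a move which causes a {\sf Switch}. Each {\sf Switch} produces a hole with a larger gap than the previous one had.
\end{itemize}
A move which causes no {\sf Switch} thus takes an item smaller than $u$ between inner bins. It preserves (A) and (C), and it preserves (B) unless it disturbs the level.

It remains to consider {\sf Switch}$(i,A)$. It establishes (A). It also establishes (C) if the witness is renewed or if $A\neq X$. So assume that $A=X$ and that $X$ has no item of size at most $u$. We show that {\sf Reset} is then called.

By induction, this is the first return of $X$ to the role of the hole since the witness was recorded, and $u$ has not changed since. By $(*)$, in this period $X$ has received at most one item of size at least $u$. It has lost at most one, in the last move. The lost item must be an item $y\in Q$ of size $u$. Hence $X$ now consists of $Q\setminus\{y\}$ and at most one further item, of size at least $u$. Such a further item would give $g(X)\leq1-s(Q)$, contrary to $(*)$. So $g(X)=1-s(Q)+u\geq\beta+\mu$, as required.
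\end{IEEEproof}

We now bound the work done by one level. Call each execution of {\sf Reset} or {\sf Switch} an {\em action} of its level.

\begin{lemma}\label{lem:count}
A level performs $O(n^5)$ actions before it is popped.
\end{lemma}
\begin{IEEEproof}
The level retires at most $k$ bins. Consider a period without retirements. Each {\sf Reset} after the first increases $\beta$. It either does so by at least $\mu$ (Lemma \ref{lem:check} and the test in {\sf Switch}), or it follows a clearing (Lemma \ref{lem:merge}). The first case occurs at most $\lambda\leq k$ times, by Fact \ref{fact:small}(ii).

Consider a clearing, and let $\beta'>\theta\geq\beta$ be the new base. If some item has size in $(\theta,\beta']$, then the number of items not exceeding the base grows. This happens at most $n$ times. Otherwise, $g_{\beta'}(B)=g_\theta(B)\leq\beta'$ for all $B\in{\cal B}_i$. By Fact \ref{fact:frozen} this remains true, the gap of the hole remains $\beta'$, and the next {\sf Merge} on this level is a retirement. So the period has at most $n+1$ clearings, and the level executes {\sf Reset} $O(n^2)$ times in all.

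Between two executions of {\sf Reset}, the threshold $u$ only decreases, so it takes at most $n+1$ values. Take a period in which it is constant and ignore all items smaller than $u$. By (A), this does not affect the gaps of the holes. By $(*)$, the successive holes form a relay. Lemma \ref{lem:relay} gives $O(n^2)$ executions of {\sf Switch} for each value of $u$, hence $O(n^3)$ between two executions of {\sf Reset}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take out the small items and run Algorithm \ref{alg:main}. By Lemma \ref{lem:inv}, all of its steps are well defined, and {\sf Fill} is called only on inputs of the required form. The algorithm returns only a Nash equilibrium within the $k$ given bins, so it suffices to bound its running time.

A level is created only if no {\sf Merge} is applicable, that is, if $g(H_j)>2g(H_{j+6})$ for all $1\leq j\leq d-6$. The gaps of the holes lie in $[\mu,\lambda\mu]$. Hence $d\leq6\log_2\lambda+7$ at all times.

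Let $N=O(n^5)$ be the bound of Lemma \ref{lem:count}. An interrupt at level $i$ leads to an action of level $i$ or to an interrupt at a lower level, and so does {\sf Merge}$(i)$. Every call of {\sf Fill} but the last is followed by an interrupt. Consequently, every iteration of the main loop but the last contains an action, and the time between consecutive actions is polynomial.

For the same reasons, if level $i+1$ is popped in an iteration which level $i$ survives, then level $i$ acts in that iteration, or the algorithm ends. So level $i+1$ is created at most $N$ times during one life of level $i$. Level $1$ is popped only by {\sf Fill}, and the algorithm then ends by Lemma \ref{lem:end}. The total number of actions is therefore at most
$$\sum_{1\leq i\leq6\log_2\lambda+7}N^i=n^{O(1+\log\lambda)}.$$
All gaps are obtained from sums of input sizes, so all numbers have polynomial length.
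\end{IEEEproof}

The theorem transfers any guarantee for bin packing to equilibria.

\begin{corollary}\label{cor:scheme}
For colorless games under the proportional cost function, one can compute a Nash equilibrium with at most
\begin{itemize}
\item[(i)] $\opt+O(1+\log^2\opt)$ open bins in time $n^{O(\log n)}$;
\item[(ii)] $(1+\epsilon)\opt+O(1+\log^2\opt)$ open bins in time $n^{O(\log(1/\epsilon))}$, for every $\epsilon\in(0,1/2]$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The algorithm of Karmarkar and Karp \cite{KK82} finds in polynomial time a packing with $k_0\leq\opt+O(1+\log^2\opt)$ open bins, and $k_0\leq n$. Applying Theorem \ref{thm:main} to it gives (i). For (ii), first add $\lceil\epsilon k_0\rceil$ empty bins. Then $k\leq2n$ and $\eta\geq\epsilon/(1+\epsilon)$, so $\lambda\leq1+1/\epsilon$.
\end{IEEEproof}

With the randomized algorithm of Hoberg and Rothvoss \cite{HR17}, which uses $\opt+O(\log\opt)$ bins and expected polynomial time, the square on the logarithm can be dropped.

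\section{Hardness of Efficient Nash Equilibria in General Games}
We now turn to games with colors. Both of our reductions start from the following problem.

\smallskip
\noindent{\sf Balanced Partition}: Given integers $a_1,\ldots,a_{2q}\geq2$ with sum $2T$, such that every subset with sum $T$ has exactly $q$ elements, decide whether such a subset exists.
\smallskip

This problem is NP-complete. Indeed, take an instance of {\sf Partition} \cite{GJ79} with $q$ numbers of sum $2T_0$, append $q$ zeros, and add $2T_0+2$ to every number.

The two reductions use the same kinds of items. Let $K\geq2q$ be even and let $1\leq r\leq K$. Put
$$U=3K+1,\qquad M=T+1,\qquad Z=KM+T.$$
We scale sizes so that bins have capacity $ZU+r$. There are
\begin{itemize}
\item[$\bullet$] $2q$ {\em number} items, of sizes $a_1U,\ldots,a_{2q}U$;
\item[$\bullet$] {\em medium} items, of size $MU$;
\item[$\bullet$] possibly {\em huge} items, of size $(Z-1)U$;
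\item[$\bullet$] at most $3K$ {\em tiny} items, of size $1$.
\end{itemize}
Since $r<U$, the items of a bin which are not tiny have total size at most $ZU$. So a bin holds at most $K$ medium items, and a huge item can share its bin only with tiny items. A bin with $K$ medium items, number items of total size $TU$, and $r$ tiny items is exactly full.

As in \cite{BCMM17}, let $\overline B$ denote a fullest bin under the proportional cost function, and a bin with the most items under the egalitarian one.

\begin{lemma}\label{lem:top}
If the instance of {\sf Balanced Partition} is negative, then in every Nash equilibrium each tiny item outside $\overline B$ has the color of the top item of $\overline B$.
\end{lemma}
\begin{IEEEproof}
We first show that the items of $\overline B$ which are not tiny cannot have total size $ZU$. With a huge item, their total is $(Z-1)U$. Without one, and with fewer than $K$ medium items, it is at most $((K-1)M+2T)U<ZU$. With $K$ medium items, equality would require number items of total size $TU$.

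So this total is at most $(Z-1)U$, and $\overline B$ has room for all tiny items. By the choice of $\overline B$, any tiny item outside it would lower its cost by going there, unless it became misplaced.
\end{IEEEproof}

\begin{theorem}\label{thm:three}
Under both cost functions, given a game $G$ with $n$ items and three colors, it is NP-hard to distinguish $\bne(G)\leq3$ from $\bne(G)>n/25$.
\end{theorem}
\begin{IEEEproof}
Let $K=r=8q$. The game has $3K$ white medium items, $3K/2$ red tiny items, $3K/2$ green tiny items, and the number items, which are red. Thus $n=50q$.

Suppose that the instance is positive. Form three bins, each with $K$ medium items and $K/2$ tiny items of each of the two colors. Add one half of the partition to the first bin and the other half to the second. No color makes up more than half of a bin, so the bins can be ordered without misplaced items. The first two bins are exactly full and have $2K+q$ items each, while the third has $2K$ items. Hence no item can enter the first two bins, and no item gains by leaving them or by going to an empty bin. This is a Nash equilibrium.

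Suppose that the instance is negative, and fix a Nash equilibrium. At least $2K$ white items lie outside $\overline B$. By Lemma \ref{lem:top}, at most $3K/2+2q$ other items do. In each bin, the white items outnumber the others by at most one. So there are at least $K/2-2q=n/25$ open bins besides $\overline B$.
\end{IEEEproof}

Every equilibrium has at most $n$ open bins, so the resulting factor $n/75$ is optimal up to a constant.

\section{Hardness of Efficient Nash Equilibria in Black and White Games}
With two colors, every Nash equilibrium has at most $3\,\opt(G)\leq3\,\bne(G)$ open bins, under both cost functions \cite{BCMM17}. We show that it is hard to improve on an arbitrary equilibrium.

\begin{theorem}\label{thm:two}
Let $\epsilon\in(0,1)$ and $c\geq0$ be constants. Unless ${\sf P}={\sf NP}$, under neither cost function is there a polynomial time algorithm which computes, for every black and white game $G$, a Nash equilibrium with at most $(3-\epsilon)\bne(G)+c$ open bins.
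\end{theorem}
\begin{IEEEproof}
Choose an even $K\geq2q$, with $K=O(q)$, such that
\begin{equation}\label{eq:K}
(3-\epsilon)(K/2+2)+c<3K/2-4q-2,
\end{equation}
and let $r=K-q$. The white items are $2K$ medium and $K$ tiny items. The black items are the $2q$ number items, $2(K-q)$ tiny items and $K/2$ huge items. There are thus $3K$ white and $5K/2$ black items.

Suppose that the instance is positive. Form two bins, each with $K$ medium items, one half of the partition, and $K-q$ black tiny items, in alternating colors. Put each huge item into a bin of its own, between two white tiny items. The first two bins are exactly full and have $2K\geq4$ items each. So no item can enter them or gains by leaving them. A white tiny item would be misplaced on top of any other open bin, and a huge item fits into no other open bin. Hence $\bne(G)\leq K/2+2$.

Suppose that the instance is negative, and fix a Nash equilibrium. We claim that at most $2q$ white tiny items lie outside $\overline B$. If there is one, then by Lemma \ref{lem:top} the bin $\overline B$ has a white item on top and contains all black tiny items. It then contains at least $2(K-q)$ white items. At most $K$ of these are medium, and the claim follows.

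A huge item outside $\overline B$ is alone in its bin, unless that bin contains a white tiny item. Hence the number $b$ of huge items which are alone is at least $K/2-1-2q$. In the remaining bins, the white items outnumber the black ones by $3K-(5K/2-b)=K/2+b$, so there are at least that many such bins. Therefore
$$\bne(G)\geq K/2+2(K/2-1-2q)=3K/2-4q-2.$$
By (\ref{eq:K}), an algorithm as in the statement would decide {\sf Balanced Partition}.
\end{IEEEproof}

Together with the algorithm of \cite{BCMM17}, this shows that $3$ is the exact polynomial time approximation threshold under the egalitarian cost function, unless ${\sf P}={\sf NP}$. Under the proportional one, that algorithm attains the factor $3$ in pseudo-polynomial time.

\end{document}
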